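# THE ORACLE COMPLEXITY OF UNIFORM P COMPLEMENTARITY PROBLEMS WITH A SMALL HANDICAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of a nonlinear complementarity problem grows as its map departs from monotonicity. The map is a Lipschitz uniform P function of $n$ variables with condition number $\Lambda$, and it has the $P_*(\kappa)$ property. The solution lies in the unit ball and is sought with accuracy $1/\Lambda$. For fixed $n$ and $\kappa=\Lambda^{-\alpha}$, where $\alpha>0$ and $1/(2\alpha)$ is not an integer, we prove that the optimal number of evaluations is
$$(\log\Lambda)^{\min\{n,\lceil 1/(2\alpha)\rceil\}+o(1)}\qquad(\Lambda\to\infty).$$
For fixed $\kappa>0$ the exponent is $n$. The upper bounds are attained by a cascade of ellipsoid methods and by nested bisection. The lower bounds hold for randomized algorithms that see all derivatives. For every fixed $\kappa>0$, however small, some problems with $\log\Lambda=O(n^4)$ require $2^n$ evaluations, whereas $O(n^2\log\Lambda)$ evaluations suffice when $\kappa=0$. The exponential bound extends to mathematical programs with complementarity constraints on which the elastic mode is globally convergent.

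**Key words.** nonlinear complementarity, P function, handicap, oracle complexity, proximal point method, elastic mode.

**AMS subject classifications.** 90C33, 90C60, 65K15.

## 1. Introduction.

Anitescu [1] proved that the elastic mode approach to mathematical programs with complementarity constraints (MPCCs) has only feasible, C-stationary accumulation points when the lower-level problem has the mixed P property and the remaining data are regular. The P property thus does one job usually assigned to monotonicity: it keeps a local method from stalling at an infeasible point. Monotonicity does a second job as well. It allows the lower-level problem to be solved with a number of evaluations that is polynomial in the dimension and in the number of correct digits [17]. We ask how much of this second guarantee survives.

The standard measure of the distance from the P property to monotonicity is the parameter $\kappa$ of the class $P_*(\kappa)$, called the handicap. For linear problems the guarantee degrades gently, since interior-point methods have iteration bounds polynomial in $1+\kappa$ and the input size [16]. Polynomial bounds are also known for nonlinear $P_*(\kappa)$ problems [15, 19]. They require a smoothness condition of scaled Lipschitz type, whose constant enters the bound. When $\kappa=0$, the ellipsoid method needs no such condition, and one might expect the same for small $\kappa$.

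We show that this expectation is false, and we identify the quantity that governs the complexity. For uniform P functions with condition number $\Lambda$, it is the ratio
$$\frac{\log\Lambda}{2\log(1/\kappa)}.$$
Each factor $\kappa^{-2}$ in the condition number costs one more factor $\log\Lambda$ in the number of evaluations, until there are $n$ such factors. Section 3 gives algorithms with this cost, and Section 4 gives the lower bound. In Section 5 we show that the two exponents agree in fixed dimension, except at the thresholds where they jump. We also characterize polynomial solvability when $\kappa\le1/8$ and $n$ is polynomial in $\log\Lambda$. Section 6 treats MPCCs and maps that are given by programs.

Our algorithm combines the ellipsoid method [13, 17] with a resolvent estimate in the style of [16]. Yosida regularization has been used before to handle nonmonotone operators [20], and related inequalities underlie the semimonotone operators of [6]. The new step is to nest these regularizations, gaining a factor of order $\kappa^{-2}$ at each level.

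Hiding a long path in a continuous problem goes back to [14]. Our recursive encoding of the path follows reversible pebbling [3], as used in [4] and in the work of Fearnley, Gordon, Mehta, and Savani on one-permutation discrete contractions [8]. A two-level nested search gives the $\log^2$ lower bound for Tarski fixed points in [5]. The graded scaling in Section 4.1 is related to that of Fisher and Fuller [10]. Recent hardness results concern acyclic unique sink orientations [9] and Tarski fixed points [2]. None of these works controls the handicap.

## 2. The Problem Class and the Oracle Model.

Norms are Euclidean unless indicated, $\log$ is the binary logarithm, and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants.

Given $F:\mathbb R^n\to\mathbb R^n$, we consider the problem
$$y\ge0,\qquad F(y)\ge0,\qquad y^TF(y)=0.\tag{NCP}$$
Let $\kappa\ge0$ and $\Lambda\ge2n$. We require the following for all $y,y'$, where $\Delta y=y-y'$ and $\Delta F=F(y)-F(y')$.

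- **B1** (Lipschitz continuity) $\|\Delta F\|\le\|\Delta y\|$.
- **B2** (uniform P property) $\max_i\Delta y_i\Delta F_i\ge\|\Delta y\|^2/\Lambda$.
- **B3** ($P_*(\kappa)$ property) $\Delta y^T\Delta F+4\kappa\sum_i(\Delta y_i\Delta F_i)_+\ge0$.

A complementarity problem with a continuous uniform P function has exactly one solution [7, Section 3.5]. We denote it by $y^*$ and add a normalization.

- **B4** $\|y^*\|\le1$.

The class of maps satisfying **B1**–**B4** is denoted by $\mathcal F(n,\kappa,\Lambda)$. Assumption **B2** is a quantitative form of the P property of [11]. Assumptions **B1** and **B2** already imply **B3** with $\kappa=\Lambda/4$, while $\kappa=0$ means that $F$ is monotone.

**Definition (query complexity).** A query at $y$ returns the germ of $F$ at $y$. This is the strongest local oracle in the sense of [18], and it supplies all derivatives that exist. We let $Q(n,\kappa,\Lambda)$ be the least $N$ such that some randomized algorithm, for every $F\in\mathcal F(n,\kappa,\Lambda)$, makes at most $N$ queries and returns a point within $1/\Lambda$ of $y^*$ with probability at least $1/2$.

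All our upper bounds are deterministic and use only values of $F$.

## 3. A Small Handicap Permits a Fast Algorithm.

Throughout this section $F\in\mathcal F(n,\kappa,\Lambda)$.

### 3.1. Resolvents.

**Definition (resolvent).** For $a>0$ we write $y=J_a(p)$ if $y=(p-aF(y))_+$. Equivalently,
$$p=y+at,\qquad w=F(y)-t\ge0,\qquad y\ge0,\qquad y^Tw=0.\tag{3.1}$$

The vector $t$ is an elastic variable for the equation $w=F(y)$. Note that $J_a(y^*)=y^*$. For $a<1$ the resolvent exists everywhere, by **B1** and the contraction principle.

**LEMMA 3.1.** *Let $\kappa\le1$. Take two solutions of (3.1), and let $\Delta r=\Delta p-\Delta y$. Then*
$$\|\Delta y\|,\ \|\Delta r\|\le2\|\Delta p\|,\qquad \|\Delta y\|\le\frac{2\Lambda}{a}\|\Delta p\|,\qquad \Delta p^T\Delta r\ge-4\kappa^2\|\Delta p\|^2.$$
*In particular, $J_a$ is single-valued.*

**Proof.** Complementarity gives $\Delta y_i\Delta w_i\le0$, so
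$$\Delta y_i\Delta r_i\ge a\,\Delta y_i\Delta F_i\quad\text{for all }i.\tag{3.2}$$
Let $P=\sum_i(\Delta y_i\Delta r_i)_+$. Since $z\mapsto z+4\kappa z_+$ is increasing, **B3** and (3.2) give $\Delta y^T\Delta r\ge-4\kappa P$.

At an index that contributes to $P$ we have $|\Delta p_i|=|\Delta y_i|+|\Delta r_i|$. Hence
$$P\le\|\Delta p\|^2/4\qquad\text{and}\qquad P\le\|\Delta p\|\|\Delta r\|.$$
The first bound gives $\|\Delta y\|^2+\|\Delta r\|^2\le(1+2\kappa)\|\Delta p\|^2$, which proves the first claim. By **B2** and (3.2), $a\|\Delta y\|^2/\Lambda\le\|\Delta y\|\|\Delta r\|$, which proves the second. Finally,
$$\Delta p^T\Delta r=\|\Delta r\|^2+\Delta y^T\Delta r\ge\|\Delta r\|^2-4\kappa\|\Delta p\|\|\Delta r\|\ge-4\kappa^2\|\Delta p\|^2.\quad\diamond$$

The loss of monotonicity is therefore quadratic in $\kappa$.

**LEMMA 3.2.** *Let $q\ge2$ and $8\kappa^2(q-1)\le1$, and assume that $J_a$ exists everywhere. Then*
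$$H_a(p)=p+(q-1)(p-J_a(p))$$
*is $2q$-Lipschitz and strongly monotone with modulus $1/2$. Moreover, $J_{qa}=J_a\circ H_a^{-1}$ exists everywhere.*

**Proof.** The first assertion follows from Lemma 3.1, and it implies that $H_a$ is a bijection of $\mathbb R^n$. If $p=y+at$ as in (3.1), then $H_a(p)=y+qat$. Thus $J_{qa}(H_a(p))=y$. $\diamond$

### 3.2. A Cascade of Ellipsoid Methods.

We first record an inexact version of a known result [17].

**LEMMA 3.3.** *Let $G:\mathbb R^n\to\mathbb R^n$ be $\ell$-Lipschitz and strongly monotone with modulus $1/2$. Let its zero $p^*$ satisfy $\|p^*\|\le R$, where $\ell,R\ge1$, and let $0<\varepsilon\le1$. A point within $2\varepsilon$ of $p^*$ can be found with at most*
$$2n(n+1)\ln(64R\ell^2/\varepsilon)+1$$
*evaluations of $G$. Each is made at a point of norm at most $2R$ and may have error $\varepsilon/(16\ell)$.*

**Proof.** Run the ellipsoid method, or bisection if $n=1$, from the ball of radius $2R$ about the origin. At a center $c$, keep the half-space $g^T(p-c)\le0$. Here $g=c$ if $\|c\|>2R$, and otherwise $g$ is the approximate value of $G(c)$. In the latter case, stop if $\|g\|\le\varepsilon/2$. Then $\|G(c)\|\le\varepsilon$, and hence $\|c-p^*\|\le2\varepsilon$.

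We claim that every cut retains the ball of radius $\varepsilon/(32\ell^2)$ about $p^*$. This is clear when $\|c\|>2R$. Otherwise $\|G(c)\|\ge\varepsilon/4$, so $d=\|c-p^*\|\ge\varepsilon/(4\ell)$ and the evaluation error is at most $d/4$. It follows that $g^T(c-p^*)\ge d^2/4$ and $\|g\|\le2\ell d$. The cut therefore retains all points within $d/(8\ell)$ of $p^*$, which proves the claim.

Each cut multiplies the volume by at most $e^{-1/(2n+2)}$ [13], and the bound follows. $\diamond$

The algorithm is given in Table 3.1.

> Choose $s\in[2,\Lambda]$ and an integer $m\ge1$. Put $q=(2s^2\Lambda)^{1/m}$ and, for $0\le i\le m$,
> $$a_i=q^i/s,\qquad R_i=3\cdot10^{m-i},\qquad \varepsilon_i=(256q^2)^{i-m}/(4\Lambda).$$
> **RES$_0(p)$.** Starting from $y=0$, apply $y\leftarrow(p-a_0F(y))_+$ exactly $\lceil\log(5R_0/\varepsilon_0)/\log s\rceil$ times. Return $y$.
>
> **RES$_i(p)$, $i\ge1$.** Apply Lemma 3.3 to $H_{a_{i-1}}(\cdot)-p$ with $\ell=2q$, $R=5R_i$, and $\varepsilon=\varepsilon_i/8$, using RES$_{i-1}$ in place of $J_{a_{i-1}}$. Return the value of RES$_{i-1}$ at the last center.
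>
> **MAIN.** Starting from $p=0$, apply $p\leftarrow$ RES$_m(p)$ exactly $\lceil\log(2\Lambda)/\log s\rceil$ times. Return $p$.

TABLE 3.1. *The resolvent cascade.*

**THEOREM 3.4.** *Assume that $q\ge2$ and $8\kappa^2(q-1)\le1$. Then the algorithm in Table 3.1 returns a point within $1/\Lambda$ of $y^*$. The number of evaluations of $F$ is at most*
$$\left(\frac{C\log\Lambda}{\log s}\right)^2(Cn^2\log\Lambda)^m.$$

**Proof.** All the resolvents $J_{a_i}$ exist by Lemma 3.2. We show by induction that RES$_i(p)$ is within $\varepsilon_i$ of $J_{a_i}(p)$ whenever $\|p\|\le R_i$.

For $i=0$ the iteration contracts by the factor $1/s$. Its initial error is
$$\|J_{a_0}(p)\|\le1+2\|p-y^*\|\le5R_0,$$
so the claim holds.

Let $i\ge1$. Since $H_{a_{i-1}}(y^*)=y^*$, strong monotonicity shows that $p^*=H_{a_{i-1}}^{-1}(p)$ has norm at most $1+2\|p-y^*\|\le5R_i$. Calls to RES$_{i-1}$ are made at points of norm at most $10R_i=R_{i-1}$. They give $H_{a_{i-1}}$ with error at most $q\varepsilon_{i-1}=\varepsilon/(16\ell)$. The last center is therefore within $\varepsilon_i/4$ of $p^*$. By Lemmas 3.1 and 3.2, the returned point has error at most $\varepsilon_{i-1}+\varepsilon_i/2\le\varepsilon_i$.

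Since $a_m=2s\Lambda$, Lemma 3.1 shows that $J_{a_m}$ contracts by the factor $1/s$. After $j$ steps of MAIN, the distance to $y^*$ is thus at most $s^{-j}+1/(2\Lambda)$. All iterates have norm at most $R_m=3$, and the last has the required accuracy.

Finally, $q\ge2$ and $q^m\le\Lambda^4$. Hence $q$, $R_i$, and $1/\varepsilon_i$ are all at most $\Lambda^C$. Multiplying the iteration counts gives the bound. $\diamond$

For $\kappa=0$, the choice $m=1$, $s=\Lambda$ recovers the classical bound $O(n^2\log\Lambda)$.

**COROLLARY 3.5.** *If $0<\kappa\le1/8$, then*
$$Q(n,\kappa,\Lambda)\le(Cn^2\log\Lambda)^{4+\log\Lambda/\log(1/\kappa)}.$$

**Proof.** Take $s=2$ and $m=\lceil\log(8\Lambda)/\log(1/\kappa)\rceil$. Then $2\le q\le1/\kappa\le1/(8\kappa^2)$, and $m\le2+\log\Lambda/\log(1/\kappa)$. $\diamond$

### 3.3. Nested Bisection.

More than $n$ levels are never needed. The method is standard; see [8] for contractions. We include the error analysis.

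**THEOREM 3.6.** *For every $\kappa\ge0$ we have $Q(n,\kappa,\Lambda)\le(Cn\log\Lambda)^n$.*

**Proof.** For $t\in\mathbb R^{n-j}$, let $z^j(t)\in\mathbb R^n$ have last coordinates $t$ and satisfy the first $j$ complementarity conditions of (NCP). This point exists and is unique, because the subproblem has a uniform P function.

For two such points, the first $j$ products in **B2** are nonpositive. By **B1** and **B2**, the map $z^j$ is therefore $\Lambda$-Lipschitz. For the same reason, with $t$ fixed, $g(b)=F_j(z^{j-1}(b,t))$ has all difference quotients at least $1/\Lambda$. The $j$th coordinate $b^*$ of $z^j(t)$ satisfies $b^*\ge0$, $g(b^*)\ge0$, and $b^*g(b^*)=0$.

Put $R_j=(3n\Lambda)^{n+1-j}$ and $\varepsilon_j=(3\Lambda^2)^{j-n}/\Lambda$. We compute $z^j(t)$ with error $\varepsilon_j$ for $t\in[0,R_{j+1}]^{n-j}$, by recursion from $z^0(t)=t$. Comparison with $y^*$ gives $b^*\le R_j$.

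Bisect $[0,R_j]$. At each midpoint $b$, one recursive call and one query give $g(b)$ with error $\varepsilon_{j-1}$. The computed value has the sign of $b-b^*$ whenever $|b-b^*|>\Lambda\varepsilon_{j-1}$. Hence $b^*$ stays within $\Lambda\varepsilon_{j-1}$ of the current interval.

After $O(n\log\Lambda)$ steps the interval has length at most $\varepsilon_{j-1}$. The last computed point then has error at most $(1+2\Lambda^2)\varepsilon_{j-1}\le\varepsilon_j$. The case $j=n$ proves the theorem. $\diamond$

## 4. Every Positive Handicap Permits a Nested Search.

We show that a constant change of variables makes a large class of maps almost monotone. We then construct a hard map in that class. In Sections 4.1 and 4.2 the dimension is denoted by $k$.

### 4.1. A Congruence That Reduces the Handicap.

**Definition (LDU map).** A map $h:\mathbb R^k\to\mathbb R^k$ is an LDU map with bound $\Gamma\ge1$ if, for all $x,x'$, there are matrices $L,D,U$ such that
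$$L\,(h(x)-h(x'))=DU(x-x').\tag{4.1}$$
Here $L$ is unit lower triangular, $U$ is unit upper triangular, and $D$ is diagonal with $D_{jj}\ge1$. All entries are at most $\Gamma$ in absolute value. The matrices may depend on $x$ and $x'$.

Let $V_{ij}=i^{\,j-1}$ for $1\le i,j\le k$, and let $\omega=(2k)^{2k^2}$. Every minor of $V$ is a positive integer [21] and is at most $k^{k^2}$. By Jacobi's formula, every square submatrix of $V^{-T}$ is nonsingular as well. Up to sign, the entries of $V^{-1}$, and of the inverse of any square submatrix of $V$ or $V^{-T}$, are ratios of minors of $V$. Hence all these matrices, and $V$ itself, have norm at most $\omega$.

**LEMMA 4.1.** *If $u_jv_j\ge0$ for all $j$, then*
$$\max_i\,(V^{-T}u)_i(Vv)_i\ge\omega^{-6}\|u\|\|v\|.$$

**Proof.** We may assume that $\|u\|=\|v\|=1$. Let $a=V^{-T}u$, $b=Vv$, and $\gamma=\max_ia_ib_i$. Since $a^Tb=u^Tv\ge0$, we have $|a_ib_i|\le k\gamma$ and $u_jv_j\le k\gamma$ for all $i,j$. Put
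$$t=\sqrt{k\gamma},\qquad I=\{i:|a_i|\le t\},\qquad J=\{j:|u_j|>t\}.$$
Then $|b_i|\le t$ outside $I$, and $|v_j|\le t$ on $J$.

If $|I|\ge|J|$, choose $I'\subset I$ with $|I'|=|J|$. From
$$(V^{-T})_{I'J}\,u_J=a_{I'}-(V^{-T})_{I'J^c}\,u_{J^c}$$
we obtain
$$1=\|u\|\le\sqrt k\,t\,(1+\omega+\omega^2)\le\omega^3\sqrt\gamma.$$
If $|I|<|J|$, the same argument applies to $V,v,b$ with the sets $I^c,J^c$. $\diamond$

**THEOREM 4.2.** *Let $h$ be an LDU map with bound $\Gamma$, and let $0<\kappa\le1$. Put*
$$\delta=\frac{\kappa}{2k\Gamma\omega^{10}},\qquad S=\operatorname{diag}(1,\delta,\dots,\delta^{k-1}),\qquad G(y)=VS\,h(SV^Ty).$$
*Then $G$ has the $P_*(\kappa)$ property. It is Lipschitz with constant $\ell_0=2\Gamma\omega^2$, and it is a uniform P function with modulus $\mu_0=\delta^{2k-2}/(4\omega^8)$.*

**Proof.** Fix two points, and write $\Delta y=V^{-T}u$ and $\Delta G=Vv$. Equation (4.1) becomes
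$$v'=(SDS)u',\qquad\text{where}\quad v'=(SLS^{-1})v,\quad u'=(S^{-1}US)u.$$
Every off-diagonal entry of $SLS^{-1}$ and $S^{-1}US$ carries a positive power of $\delta$. Both matrices are therefore within $\theta=k\Gamma\delta=\kappa/(2\omega^{10})$ of the identity. It follows that
$$\tfrac12\delta^{2k-2}\|u\|\le\|v\|\le2\Gamma\|u\|.\tag{4.2}$$
The second inequality gives the Lipschitz constant.

Since $u_j'v_j'\ge0$, Lemma 4.1 applies to $u',v'$. Returning to $u,v$, we get
$$\max_i\Delta y_i\Delta G_i\ge\big((1-\theta)^2\omega^{-6}-3\theta\omega^2\big)\|u\|\|v\|\ge\tfrac12\omega^{-6}\|u\|\|v\|.\tag{4.3}$$
Together with (4.2) and $\|u\|\ge\|\Delta y\|/\omega$, this gives the modulus $\mu_0$.

Finally, $u'^Tv'\ge0$ and (4.3) imply that
$$\Delta y^T\Delta G=u^Tv\ge-3\theta\|u\|\|v\|\ge-6\theta\omega^6\sum_i(\Delta y_i\Delta G_i)_+.$$
Since $6\theta\omega^6\le4\kappa$, the $P_*(\kappa)$ property follows. $\diamond$

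### 4.2. An LDU Map That Hides a Long Sequence.

Fix integers $K\ge2$ and $B\ge3$, and put $T=K^k$ and $A=B^K+k$. We associate a map $h^\lambda$ with each sequence of labels
$$\lambda_1,\dots,\lambda_T\in\{1,\dots,B-2\}.$$
Each coordinate stores $K$ labels as its digits in base $B$. The idea is that the $j$th equation discloses the next digit of $x_j$ only when the preceding equations are nearly solved. Entering that digit replaces those equations by new ones.

Let $\sigma$ be a fixed nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\beta(t)=\sigma(2-4|t|)$. Thus $\beta=1$ on $[-1/4,1/4]$, and $\beta=0$ outside $(-1/2,1/2)$.

Given $x\in\mathbb R^k$, put $e_k=0$. For $j=k,\dots,1$ in turn, define the following objects.

- For $1\le i\le K$, let
$$I_j^i=\sum_{l=1}^i\lambda_{e_j+lK^{j-1}}B^{K-l}+[0,B^{K-i}).$$
Write $I_j^K=[p_j,p_j+1)$.
- Let $\nu_j$ be the number of indices $i\le K-1$ with $x_j\in I_j^i$. Put $e_{j-1}=e_j+\nu_jK^{j-1}$.
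- Let $\tau_j=\sum_b\beta(x_j-b)$, where $b$ runs over the endpoints of $I_j^1,\dots,I_j^{K-1}$.

The interval $I_j^{i+1}$ lies inside $I_j^i$, at distance at least $1$ from its endpoints. In particular, the sum $\tau_j$ has at most one nonzero term. The first $i$ digits of every integer in $I_j^i$ are the labels that define this interval.

Next define, for $j=1,\dots,k$ in turn,
$$\pi_j=\sigma\Big(k-j+1-k\sum_{i>j}\tau_i\Big),\qquad \chi_j=\sigma\Big(k-j+2-\sum_{i<j}h_i^2\Big),$$
$$h_j=x_j+A\,\chi_j\,\pi_j\,\big(2\sigma(x_j-p_j)-1\big).\tag{4.4}$$
We set $h^\lambda(x)=(h_1,\dots,h_k)$. Since $0\le p_j<B^K$, we have
$$\pi_j=\chi_j=1\ \text{ and }\ |h_j|\le k\quad\Longrightarrow\quad x_j\in I_j^K.\tag{4.5}$$

**LEMMA 4.3.** *The map $h^\lambda$ is a $C^\infty$ LDU map with a bound $\Gamma=CkA\ge A$ that does not depend on $\lambda$. It has a zero $x^*$ with $\|x^*\|_\infty\le A$, and the last digit of $\lfloor x_k^*\rfloor$ is $\lambda_T$.*

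**Proof.** The function $g_j=\pi_j(2\sigma(x_j-p_j)-1)$ depends only on $x_j,\dots,x_k$. It is nondecreasing in $x_j$, because $\pi_j$ and $p_j$ do not depend on $x_j$.

Suppose that no $x_i$ with $i>j$ is an endpoint of $I_i^1,\dots,I_i^{K-1}$. Then $e_k,\dots,e_j$ are constant near $x$, and $g_j$ is given there by one smooth formula. Otherwise, take the largest $i$ for which $x_i$ is such an endpoint. Near $x$ the index $e_i$ is constant and $\tau_i=1$, so $g_j=0$. Thus $g_j$ is $C^\infty$, and its partial derivatives are $O(k)$.

We have $h_j=\varphi_j(h_1,\dots,h_{j-1},x_j,\dots,x_k)$, where
$$\varphi_j(z,x_j,\dots,x_k)=x_j+A\,\sigma(k-j+2-\|z\|^2)\,g_j.$$
All partial derivatives of $\varphi_j$ are $O(kA)$, and $\partial\varphi_j/\partial x_j\ge1$. The mean value theorem for $\varphi_j$ gives row $j$ of (4.1).

To obtain $x^*$, solve $\varphi_j(0,x_j,\dots,x_k)=0$ for $j=k,\dots,1$. Equation (4.4) gives $|x_j^*|\le A$. At $x^*$ we have $\pi_k=\chi_k=1$, so (4.5) gives $\lfloor x_k^*\rfloor=p_k$. The last digit of $p_k$ is $\lambda_T$. $\diamond$

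Let $\mathcal D(x)$ be the set of all digits of the integers in $[0,B^K)$ that lie within distance $2$ of some coordinate of $x$. This set has at most $5kK$ elements.

**Definition (visible index).** Given two label sequences $\lambda$ and $\lambda'$, an index $i$ is visible at $x$ if $i=0$, or $\lambda_i\in\mathcal D(x)$, or $\lambda_i'\in\mathcal D(x)$.

**LEMMA 4.4.** *Assume that $\lambda_i=\lambda_i'$ for every $1\le i\le T$ such that $i$ or $i-1$ is visible at $x$. Then $h^\lambda=h^{\lambda'}$ near $x$.*

**Proof.** We have $\mathcal D(x')\subset\mathcal D(x)$ for $x'$ near $x$, so it suffices to prove equality at $x$. Call an object *common* if it is the same for both sequences.

We first show, by downward induction, that $e_j$ is common and visible and that $\nu_j$ and $\tau_j$ are common. The index $e_k=0$ is common and visible. Suppose that $e_j$ is, and suppose that $x_j$ is within $1/2$ of $I_j^i$ for one of the two sequences. Then $I_j^i$ contains an integer within $2$ of $x_j$. Hence the indices $e_j+lK^{j-1}$ with $l\le i$ are visible, and $I_j^1,\dots,I_j^i$ are common. Only such intervals contribute to $\nu_j$ and $\tau_j$. These numbers are therefore common, and $e_{j-1}$ is common and visible. It follows that every $\pi_j$ is common.

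We now show, by upward induction, that $h_j$ is common. The factor $\chi_j$ is common by the induction hypothesis, and we may assume that $\pi_j\chi_j>0$. It remains to show that $\sigma(x_j-p_j)$ is common. There are two cases.

1. *$\tau_j>0$.* Then $x_j$ is within $1/2$ of an endpoint of a common interval $I_j^i$ with $i<K$. Both versions of $I_j^K$ lie in this interval, at distance at least $1$ from its endpoints. Hence $\sigma(x_j-p_j)$ is $0$ for both sequences or $1$ for both.

2. *$\tau_j=0$.* We claim that the label with index
$$i^*=e_{j-1}+K^{j-1}=e_j+(\nu_j+1)K^{j-1}$$
is common. If $j=1$, this holds because $i^*-1=e_0$ is visible. If $j\ge2$, then $\pi_j>0$ and $\tau_j=0$ imply that $\pi_{j-1}=1$. Also, $\chi_j>0$ implies that $\chi_{j-1}=1$ and $|h_{j-1}|\le k$. By (4.5), $x_{j-1}\in I_{j-1}^K$. The last label of this interval has index $i^*$, so $i^*$ is visible. This proves the claim.

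   The interval $I_j^{\nu_j+1}$ is therefore common. If $\nu_j+1=K$, then $p_j$ is common. Otherwise $x_j$ lies outside this interval, which contains both versions of $I_j^K$. In either case $\sigma(x_j-p_j)$ is common. $\diamond$

### 4.3. The Lower Bound.

**THEOREM 4.5.** *There is an absolute constant $C_0$ with the following property. Let $1\le k\le n$ and $K\ge2$ be integers, let $0<\kappa\le1$ and $\Lambda\ge2n$, and assume that*
$$\log\big(\Lambda\kappa^{2(k-1)}\big)\ge C_0\,k^4K\log K.\tag{4.6}$$
*Then $Q(n,\kappa,\Lambda)\ge K^k$. The bound holds even for $C^\infty$ maps with a strictly complementary solution.*

**Proof: The instances.** Take $B=20kKT^2+2$, and apply Theorem 4.2 to $h^\lambda$ to obtain $G^\lambda$. Put $R=2k\omega A\delta^{1-k}$ and $\rho=2kR$. Let $\bar y$ denote the first $k$ coordinates of $y\in\mathbb R^n$, and let $\mathbf 1$ be the vector of ones. Define
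$$F^\lambda(y)=\Big(\frac{G^\lambda(\rho\bar y-R\mathbf 1)}{\rho\ell_0},\ y_{k+1}+1,\ \dots,\ y_n+1\Big).\tag{4.7}$$
This map satisfies **B1** and **B3**. It is a uniform P function with modulus $\frac12\min\{\mu_0/\ell_0,1/n\}$.

We have $\log\Gamma=O(kK\log K)$ and $\log\omega=O(k^3)$. For a suitable $C_0$, condition (4.6) therefore gives
$$\Lambda\ge16\Gamma\omega^{10}\delta^{2-2k}=2\ell_0/\mu_0.\tag{4.8}$$
This proves **B2**.

The zero $V^{-T}S^{-1}x^*$ of $G^\lambda$ has norm at most $R/2$. Hence the solution of (NCP) has
$$\bar y^*=(R\mathbf 1+V^{-T}S^{-1}x^*)/\rho>0,$$
and its other coordinates vanish. It is strictly complementary and satisfies **B4**.

A query at $y$ is answered by the germ of $h^\lambda$ at $x(y)=SV^T(\rho\bar y-R\mathbf 1)$. This affine map does not depend on $\lambda$. If $\|y-y^*\|\le1/\Lambda$, then (4.8) gives
$$|x_k(y)-x_k^*|\le\delta^{k-1}\omega\rho/\Lambda=4k^2\omega^2A/\Lambda\le1.$$
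By Lemma 4.3, every correct output $y$ thus satisfies
$$\lambda_T\in\mathcal D(x(y)).\tag{4.9}$$

**Proof: The number of queries.** Choose the labels independently and uniformly. Fix the random choices of an algorithm that makes at most $T-1$ queries. By padding, we may assume that it makes exactly $T-1$.

We define a simulated run with query points $x^1,\dots,x^{T-1}$ and output $x^T$, all expressed in the coordinates $x(y)$. Query $t$ is answered using the sequence
$$(\lambda_1,\dots,\lambda_t,o,\dots,o),$$
where $o$ is the smallest label outside $\mathcal D(x^t)$. If the answers become inconsistent, the run continues by any fixed rule. Then $x^t$ depends only on $\lambda_1,\dots,\lambda_{t-1}$. Consequently the event
$$\lambda_i\notin\mathcal D(x^t)\quad\text{for all }1\le t\le i\le T\tag{4.10}$$
has probability at least $1-5kKT^2/(B-2)=3/4$.

On this event, all indices visible at $x^t$ are less than $t$. By Lemma 4.4, every simulated answer is the true answer, so the simulated run is the true run. Its output violates (4.9).

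After averaging over the random choices, the success probability is at most $1/4$. It is therefore at most $1/4$ for some fixed $\lambda$. $\diamond$

## 5. The Bounds Determine the Complexity Exponent.

We can now state the main result.

**THEOREM 5.1.** *Fix $n\ge1$ and $\alpha>0$, and let $\kappa=\Lambda^{-\alpha}$. Put*
$$k_-=\min\Big\{n,\Big\lceil\frac1{2\alpha}\Big\rceil\Big\},\qquad k_+=\min\Big\{n,\Big\lfloor\frac1{2\alpha}\Big\rfloor+1\Big\}.$$
*There are $c_1,c_2>0$, depending only on $n$ and $\alpha$, such that for all large $\Lambda$*
$$c_1\Big(\frac{\log\Lambda}{\log\log\Lambda}\Big)^{k_-}\le Q(n,\kappa,\Lambda)\le c_2(\log\Lambda)^{k_+}.$$
*The exponents are equal unless $1/(2\alpha)\in\{1,\dots,n-1\}$. If instead $\kappa>0$ is fixed, the same bounds hold with $k_-=k_+=n$ and with constants depending on $n$ and $\kappa$.*

**Proof.** Since $2\alpha(k_--1)<1$, the left side of (4.6) with $k=k_-$ is a positive multiple of $\log\Lambda$. We may therefore take $K$ of order $\log\Lambda/\log\log\Lambda$ in Theorem 4.5. For fixed $\kappa$ the same choice works with $k=n$, after replacing $\kappa$ by $\min\{\kappa,1\}$.

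For the upper bound, let $m=\lfloor1/(2\alpha)\rfloor+1$. Choose $b\in(0,1]$ with $1+2b<2\alpha m$, and put $s=\Lambda^b$. Then $q=(2\Lambda^{1+2b})^{1/m}$ satisfies $q\to\infty$ and $\kappa^2q\to0$. Theorem 3.4 gives $O((\log\Lambda)^m)$ evaluations. Theorem 3.6 gives $O((\log\Lambda)^n)$ evaluations for every $\kappa$. $\diamond$

For example, in three or more variables the exponent is $1$ for $\alpha>1/2$, is $2$ for $1/4<\alpha<1/2$, and is $3$ for $1/6<\alpha<1/4$.

The next two results allow the dimension to grow.

**COROLLARY 5.2.** *If $0<\kappa\le1$ and $\log\Lambda\ge Cn^4+2n\log(1/\kappa)$, with $C$ a sufficiently large absolute constant, then $Q(n,\kappa,\Lambda)\ge2^n$.*

**Proof.** Take $k=n$ and $K=2$ in Theorem 4.5. $\diamond$

Thus no bound polynomial in $n$, $\kappa$, and $\log\Lambda$ exists, even when $\kappa=2^{-n}$. Some further assumption, such as the smoothness conditions in [15, 19], is needed for a bound of that kind.

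**THEOREM 5.3.** *Consider a family of triples $(n,\kappa,\Lambda)$ with $0<\kappa\le1/8$ and $\Lambda\ge2n$, on which $n$ is bounded by a polynomial in $\log\Lambda$. Then $Q$ is bounded by a polynomial in $\log\Lambda$ on this family if and only if*
$$\min\Big\{n,\ \frac{\log\Lambda}{\log(1/\kappa)}\Big\}$$
*is bounded on it.*

**Proof.** Sufficiency follows from Corollary 3.5 and Theorem 3.6.

Suppose that the minimum tends to infinity along a sequence. Then $\Lambda\to\infty$. For each fixed $k$, we eventually have $n\ge k$ and $\Lambda\kappa^{2(k-1)}\ge\Lambda^{1/2}$. Theorem 4.5 gives a lower bound of order $(\log\Lambda/\log\log\Lambda)^k$. Since $k$ is arbitrary, $Q$ has no polynomial bound. $\diamond$

## 6. Consequences for MPCCs and for Maps Given by Programs.

### 6.1. The Elastic Mode.

Up to the signs of $y$ and $w$, the problem
$$\min_{x\in\mathbb R,\ y,w\in\mathbb R^n}x^2\quad\text{subject to}\quad F(y)-w=0,\quad y,w\ge0,\quad y^Tw\le0\tag{6.1}$$
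is of the form studied in [1]. Infeasibility is measured there by $\psi(y,w)=\|F(y)-w\|_\infty+y^Tw$. We add the design constraints $-1\le x\le1$.

The assumptions **A1**–**A5** of [1] require $C^2$ data, regular design constraints, the mixed P property, bounded level sets of $\psi$, and an objective that is bounded below.

**THEOREM 6.1.** *Let $n,\kappa,\Lambda$ be as in Corollary 5.2. There is a family of problems (6.1) with $F\in\mathcal F(n,\kappa,\Lambda)$ that has the following properties.*

1. *Assumptions **A1**–**A5** of [1] hold. Strict complementarity and the MPCC linear independence constraint qualification hold at every feasible point.*
2. *Suppose that an algorithm finds $y,w\ge0$ with $\psi(y,w)\le1/(2\Lambda^3)$, with probability at least $1/2$ on each member. Then it makes at least $2^n$ queries in the worst case.*

**Proof.** Use the maps (4.7) with $k=n$ and $K=2$. Differentiating **B2** shows that $\max_iu_i(\nabla F(y)u)_i>0$ for all $u\ne0$. This is the mixed P property of the partition $[\nabla F(y),\,-I]$. At a feasible point we have $y=y^*>0$ and $w=0$, and $\nabla F(y^*)$ is nonsingular. This gives strict complementarity and linear independence.

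For $y,w\ge0$ we have $(y_i-y_i^*)w_i\le\psi$. With $d=\|y-y^*\|$, Assumption **B2** therefore gives
$$d^2\le\Lambda\psi\,(1+d).$$
Hence the level sets of $\psi$ are bounded. The remaining assumptions are immediate.

If $d>1/\Lambda$, the same inequality gives $d\le2\Lambda^2\psi$. Thus $\psi\le1/(2\Lambda^3)$ forces $d\le1/\Lambda$, and the proof of Theorem 4.5 applies. $\diamond$

### 6.2. Access to the Program for $F$.

The exponential bound has a counterpart for algorithms that may read the program that evaluates $F$.

**Definition (Sink-of-Verifiable-Line) [4].** The input consists of an integer $T$ in binary, a string $c_0$, and two Boolean circuits. It is promised that there are strings $c_1,\dots,c_T$ such that the first circuit maps $c_i$ to $c_{i+1}$, and the second accepts $(i,c)$ exactly when $c=c_i$. The task is to find $c_T$.

If polynomially secure indistinguishability obfuscation and one-way permutations exist, this problem has no randomized polynomial-time algorithm [12].

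**THEOREM 6.2.** *Given an instance of Sink-of-Verifiable-Line and a rational $\kappa\in(0,1]$, one can compute in polynomial time integers $n,\Lambda$ and a program for a $C^\infty$ map $F\in\mathcal F(n,\kappa,\Lambda)$ with the following properties. The program evaluates $F$ at rational points with error $2^{-b}$, in time polynomial in $b$ and the input sizes. The string $c_T$ can be recovered in polynomial time from any rational point within $1/\Lambda$ of $y^*$.*

**Proof.** By repeating $c_T$ and passing the index to the circuits, we may assume that $T=2^k$. Put $n=k$ and $K=2$. Let $\lambda_i$ be a positive integer that encodes $(i,c_i)$. Choose $B$ of polynomial bit length so that $B-2$ exceeds $10k$ and every possible code. Define $F$ by (4.7), and take the least integer $\Lambda$ satisfying (4.8). The first part of the proof of Theorem 4.5 shows that $F\in\mathcal F(n,\kappa,\Lambda)$. All parameters have polynomial bit length.

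To evaluate $F(y)$, compute $x=x(y)$ and $\mathcal D(x)$ exactly. Use the second circuit to find all $i$ with $\lambda_i\in\mathcal D(x)$. Use the first to compute $\lambda_1$ and the successors of the labels found. Let $\lambda'$ agree with $\lambda$ at all these indices and equal one fixed label outside $\mathcal D(x)$ elsewhere. Lemma 4.4 gives $h^\lambda(x)=h^{\lambda'}(x)$.

Formula (4.4) consults only $2k$ entries of $\lambda'$. We take
$$\sigma(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}},\qquad 0<t<1,$$
which can be approximated in polynomial time. The integers $e_j$ and $p_j$ are computed exactly. Each of the $k$ stages of (4.4) amplifies errors by a factor $O(k\Gamma)$, so polynomial working precision suffices.

Finally, (4.9) shows that a correct output contains $\lambda_T$ among at most $10k$ digits. The second circuit identifies it. $\diamond$

## 7. Conclusions.

For Lipschitz uniform P functions, the handicap and the condition number act together. One ellipsoid method removes a factor of order $\kappa^{-2}$ from the condition number (Lemma 3.2 and Theorem 3.4). In fixed dimension, the better of the resulting cascade and nested bisection has the optimal exponent away from the thresholds (Theorem 5.1). In growing dimension, every positive handicap admits exponentially hard problems (Corollary 5.2), including MPCCs that meet all the assumptions for global convergence in [1] (Theorem 6.1).

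We have not determined the exponent at the thresholds $1/(2\alpha)\in\{1,\dots,n-1\}$, nor removed the $\log\log\Lambda$ factors. Our hard maps are nonlinear and ill conditioned, and the complexity of the linear complementarity problem with a P matrix is not settled by these results.
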